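\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Dimension exponents in the smooth normal approximation of the maximum likelihood estimator: sample means and the normal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anastasiou and Gaunt bounded the error in the multivariate normal approximation of a maximum likelihood estimator (MLE) in terms of the partial derivatives of the test function. In two settings, we find how this error grows with the dimension when all second order partial derivatives are bounded by one. If the MLE of a $d$-dimensional parameter is a sample mean whose standardised summands have coordinates with bounded fourth moments, then the worst-case order for large $n$ is $d^2/\sqrt n$, in place of $d^3/\sqrt n$. Bounded coordinates save at most a factor $\log d$. For the $p$-variate normal distribution with known mean and unknown covariance matrix, and for large $p$ and $n\ge p^4$, the order is $p^{11/4}/\sqrt n$ up to a factor $(\log p)^{3/2}$. An unknown mean adds only a bias term, which involves the first derivatives. The test function for the lower bound is built from an estimator of a signed triangle count that withstands adaptive martingale noise.
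\end{abstract}

\section{Introduction}

Explicit error bounds for the normal approximation of maximum likelihood estimators (MLEs) were derived by Stein's method in \cite{ar} for a scalar parameter and in \cite{a18} for a $d$-dimensional one. Anastasiou and Gaunt \cite{ag20}, extending \cite{al}, obtained a simpler bound for MLEs that satisfy $q(\hat\theta_n)=n^{-1}\sum_{i=1}^n g(X_i)$ with $q$ smooth. One merit of their bound is its dependence on the dimension, which is $O(d^4)$ in general and $O(d^3)$ when $q$ is the identity. Their worked example is the univariate normal distribution. Later bounds for the MLE and the delta method are given in \cite{ag21,gs}. Here we ask how far the dependence on the dimension in \cite{ag20} can be improved, both when $q$ is the identity and for the $p$-variate normal distribution.

We work in the following setting. The observations $X_1,\ldots,X_n$ are i.i.d., $\theta_0\in\RR^d$ is the true parameter, $I(\theta_0)$ is the Fisher information of one observation, and $Z\sim\mathrm N_d(0,I_{d\times d})$. With the principal square root, put
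\[
W=\sqrt n\,[I(\theta_0)]^{1/2}(\hat\theta_n-\theta_0),\qquad \Delta_n(h)=\EE h(W)-\EE h(Z).
\]
As in \cite{ag20}, the test function $h$ lies in $C_b^2(\RR^d)$ and is measured by its supremum norm $\|h\|$ and by
\[
|h|_1=\max_j\|\partial_jh\|,\qquad |h|_2=\max_{j,k}\|\partial_{jk}h\|.
\]
For vectors, matrices and arrays, $\|\cdot\|_r$ is the entrywise $\ell_r$ norm. Positive absolute constants are denoted by $C$ and $c$, and may change from line to line.

Our main result concerns the model $\mathrm N_p(\mu,\Sigma)$, for which $d$ has order $p^2$. Suppose for the moment that $\mu$ is known. The bound of \cite{ag20} is then of order $p^6|h|_2/\sqrt n$, and the standard Stein kernel argument \cite[Chapter 6]{np} gives $p^3|h|_2/\sqrt n$. We show that the correct order is
\[
\frac{p^{11/4}}{\sqrt n}\,|h|_2,
\]
up to a factor $(\log p)^{3/2}$, when $p$ is large and $n\ge p^4$. It follows that, uniformly over $|h|_2\le1$, a Wishart matrix becomes Gaussian at $n=p^{11/2}$, up to logarithms. In total variation the transition is known to occur at $n=p^3$ \cite{bder,jl}.

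The lower bound is the harder half. The natural statistic for detecting non-normality is the signed triangle count of \cite{bder}, which is also used in \cite{fk} to show that a bound with an averaged gradient is optimal. It is a cubic polynomial, so its second derivatives are unbounded. We show that a multilinear cubic can be replaced by a test function with small $|h|_2$ whenever its value can be recovered after an adaptive martingale has been added to its argument. We then solve this recovery problem for triangles.

Section 2 contains the general upper bound, the principle just described, and examples showing that the order $d^2/\sqrt n$ for sample means cannot be improved. Section 3 treats the normal model.

\section{The general bounds}

If $q$ is the identity, then, under the regularity conditions of \cite{ag20},
\begin{equation}\label{lin}
W=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad \xi_1,\ldots,\xi_n\ \text{i.i.d.},\quad \EE\xi_1=0,\quad \mathrm{Cov}(\xi_1)=I_{d\times d}.
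\end{equation}
For a symmetric array $T=(T_{jkl})$, let $T_j$ be the matrix $(T_{jkl})_{k,l}$ and define
\[
\kappa(T)=\sum_{j=1}^d\sqrt{\|T_j\|_1\|T_j\|_2}.
\]

\begin{theorem}\label{upper}
Assume \eqref{lin}, with $\EE\xi_{1j}^4\le\beta$ for all $j$, and let $T_{jkl}=\EE[\xi_{1j}\xi_{1k}\xi_{1l}]$. Then $\kappa(T)\le\sqrt\beta\,d^2$ and, for all $h\in C_b^2(\RR^d)$,
\[
|\Delta_n(h)|\le|h|_2\bigg(\frac{4\kappa(T)}{3\sqrt n}+\frac{\beta d^3(7+\log n)}{6n}\bigg).
\]
In particular, $|\Delta_n(h)|\le C\beta d^2|h|_2/\sqrt n$ for $n\ge d^3$.
\end{theorem}

\begin{theorem}\label{lower}
Each of the following holds for some regular exponential family whose MLE is the sample mean and satisfies \eqref{lin}, and some $h\in C_b^2(\RR^d)$ with $\|h\|\le d$, $|h|_1\le\sqrt d$ and $|h|_2\le1$.

(i) For every $d$: $\EE\xi_{1j}^4=9$ for all $j$, and $\lim_{n\to\infty}\sqrt n\,\Delta_n(h)=d^2/(3\sqrt{\mathrm e})$.

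(ii) For every sufficiently large $d$: each $\xi_{1j}$ is uniform on $[-\sqrt3,\sqrt3]$, and $\lim_{n\to\infty}\sqrt n\,\Delta_n(h)\ge cd^2/\log d$.
\end{theorem}

\begin{remark}
1. For fixed $\beta$, the bound of \cite{ag20} is of order $d^3|h|_2/\sqrt n$. That of Rai\v c \cite[(3.4)]{raic} gives $d^{5/2}|h|_2/\sqrt n$, because the operator norm of the Hessian is at most $d|h|_2$. Both need only third moments. Theorem \ref{lower} shows that the exponent $2$ is final under fourth moments, and that no stronger moment condition on the coordinates lowers it.

2. One may use $|h|_1$ in place of $|h|_2$. The Wasserstein bound of \cite[Corollary 2.2]{fsww} gives the order $d^{3/2}|h|_1/\sqrt n$. The function in part (i) attains this bound and ours at the same time.

3. We do not improve the delta method remainder of \cite{ag20} for general $q$.
\end{remark}

The proofs rest on two lemmas about the leading Edgeworth term
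\[
\Lambda_T(h)=\sum_{j,k,l}T_{jkl}\,\EE[Z_j\,\partial_{kl}h(Z)].
\]
By Gaussian integration by parts, the expectation here is symmetric in $j,k,l$.

\begin{lemma}\label{landau}
For every symmetric $T$ and every $h\in C_b^2(\RR^d)$, $|\Lambda_T(h)|\le4\kappa(T)|h|_2$.
\end{lemma}

\begin{proof}
Let $|h|_2=1$ and fix $j$. Write $Z^x$ for $Z$ with its $j$th coordinate replaced by $x$, and set
\[
b(x)=\sum_{k,l\ne j}T_{jkl}\,\EE\,\partial_{kl}h(Z^x)=\EE\Big[h(Z^x)\sum_{k,l\ne j}T_{jkl}(Z_kZ_l-\mathbf 1_{k=l})\Big].
\]
The first expression gives $\|b\|\le\|T_j\|_1$, and the second gives $\|b''\|\le\sqrt2\|T_j\|_2$. The terms of $\Lambda_T(h)$ with this $j$ and with $k,l\neq j$ sum to $\EE[Z_jb(Z_j)]=\EE b'(Z_j)$. By Landau's inequality $\|b'\|^2\le2\|b\|\|b''\|$, this is at most $2\sqrt{\|T_j\|_1\|T_j\|_2}$ in absolute value. The other terms with this $j$ sum to
\[
\EE\Big[\partial_{jj}h(Z)\Big(T_{jjj}Z_j+2\sum_{l\ne j}T_{jjl}Z_l\Big)\Big],
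\]
which is at most $2\|T_j\|_2\le2\sqrt{\|T_j\|_1\|T_j\|_2}$ in absolute value.
\end{proof}

Put $h_s(w)=\EE h(w+sZ)$. Applying the lemma to $z\mapsto s^{-2}h(w+sz)$ gives, for $s>0$,
\begin{equation}\label{third}
\Big\|\sum_{j,k,l}T_{jkl}\,\partial_{jkl}h_s\Big\|\le\frac{4\kappa(T)|h|_2}{s}.
\end{equation}
We shall also use the smoothed function $\bar h(w)=\EE h((w+Z)/\sqrt2)$. It has bounded derivatives of all orders, each of its three norms is at most that of $h$, and
\begin{equation}\label{bar}
\Lambda_T(\bar h)=2^{-3/2}\Lambda_T(h).
\end{equation}

For the second lemma, suppose that $T\ne0$ vanishes whenever two indices coincide, and let
\[
P(y)=\sum_{j<k<l}T_{jkl}\,y_jy_ky_l,\qquad\sigma^2=\EE P(Z)^2.
\]
Let $Y=Z+U$, where $U$ is independent of $Z$ and has independent coordinates, each the sum of two independent uniform variables on $[-\frac12,\frac12]$. With $\mathbf e_j$ the coordinate vectors, let
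\[
\mathcal V=\{(\mathbf e_j\pm\mathbf e_k)/2:1\le j,k\le d\}.
\]
This set contains $0$. Its elements have at most two non-zero coordinates and $\ell_1$ norm at most one. A \emph{walk} of $t$ steps is a sum $M=\sum_{s=1}^t\varepsilon_sv_s$. Here the $\varepsilon_s$ are independent fair signs, independent of $Y$, and $v_s\in\mathcal V$ is a Borel function of $(Y,\varepsilon_1,\ldots,\varepsilon_{s-1})$.

\begin{lemma}\label{game}
There is an absolute constant $\delta>0$ with the following property. Let $t\in\mathbb N$ and $L>0$. Suppose that there is a function $F:\RR^d\to\RR$ such that, for every walk $M$ of $t$ steps, outside an event of probability at most $\delta$,
\begin{equation}\label{recover}
|F(Y+M+z)-P(Y)|\le\delta\sigma\qquad\text{for all $z$ with }\|z\|_1\le t/L.
\end{equation}
Then there is $h\in C_b^2(\RR^d)$ with $\|h\|\le t$, $|h|_1\le L$, $|h|_2\le1$ and $\Lambda_T(h)\ge ct\sigma$.
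\end{lemma}

The construction is a version of the inf-sup regularisation of Lasry and Lions \cite{ll} in which translations are replaced by martingales with restricted directions, as in Burkholder's method \cite{burk}. For the operator norm of the Hessian, an exact duality with martingale transport is proved in \cite{bb}.

\begin{proof}
Let $\phi(x)=\max(-1,\min(x,1))$. For a constant $A\ge1$ chosen below, put $P_0=\phi(P/(A\sigma))$ and
\[
F_1(y)=\inf_z\big\{\phi\big(F(y+z)/(A\sigma)\big)+2L\|z\|_1/t\big\}.
\]
This function takes values in $[-1,1]$ and is $(2L/t)$-Lipschitz for $\|\cdot\|_1$. The infimum may be restricted to $\|z\|_1\le t/L$. Hence, for every walk of $t$ steps,
\begin{equation}\label{F1}
\EE|F_1(Y+M)-P_0(Y)|\le3\delta.
\end{equation}

Consider finite binary trees, including the trivial one, whose internal nodes are labelled by elements of $\mathcal V$. We descend a tree by fair coin tosses, adding $v$ or $-v$ at a node labelled $v$. Let $M$ be the total displacement and $\tau$ the number of steps. Optimising over all trees, define
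\[
F_2(y)=\sup\EE[F_1(y+M)-2\tau/t],\qquad F_3(y)=\inf\EE[F_2(y+M)+2\tau/t].
\]
Both functions take values in $[-1,1]$ and are $(2L/t)$-Lipschitz.

For $v\in\mathcal V$, write $\mathcal D_vF(y)=F(y+v)+F(y-v)-2F(y)$. Joining two trees at a root labelled $v$ shows that $\mathcal D_vF_2\le4/t$ and $\mathcal D_vF_3\ge-4/t$. The inequality $\mathcal D_vF\le4/t$ is preserved by translations, averages, addition of constants and infima, so it passes from $F_2$ to $F_3$. Thus $|\mathcal D_vF_3|\le4/t$. Let
\[
h(w)=\frac t8\,\EE F_3(w+U).
\]
Differentiating an average over $[-\frac12,\frac12]$ produces a central difference. So $h\in C_b^2$, and $\partial_{jk}h$ is an average of values of
\[
\frac t8\big(\mathcal D_{(\mathbf e_j+\mathbf e_k)/2}F_3-\mathcal D_{(\mathbf e_j-\mathbf e_k)/2}F_3\big).
\]
The three norm bounds follow.

Next, $\inf\EE[F_1(y+M)+2\tau/t]\le F_3(y)\le F_2(y)$. Cutting a tree at depth $t$ changes $F_1(y+M)$ by at most $2\cdot\mathbf 1_{\tau>t}\le2\tau/t$. Therefore
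\[
|F_3(y)-P_0(y)|\le\max\EE|F_1(y+M)-P_0(y)|,
\]
where the maximum is over the finitely many trees of depth at most $t$. The first maximiser at $y=Y$, padded with zero steps, is a walk. So \eqref{F1} gives $\EE(F_3(Y)-P_0(Y))^2\le6\delta$.

Multilinearity gives $\EE[P(Y)P(Z)]=\sigma^2$, and Bonami's inequality gives $\EE P(Y)^4\le C_0^2\sigma^4$ for an absolute constant $C_0\ge1$. As $|\phi(x)-x|\le x^2$, the Cauchy--Schwarz inequality yields
\[
\Lambda_T(h)=6\,\EE[h(Z)P(Z)]=\frac{3t}4\,\EE[F_3(Y)P(Z)]\ge\frac{3t\sigma}4\Big(\frac1A-\frac{C_0}{A^2}-\sqrt{6\delta}\Big).
\]
Take $A=2C_0$ and then $\delta$ small.
\end{proof}

To verify \eqref{recover} we use the Hanson--Wright inequality \cite{rv}. It states that, for a fixed matrix $A$ with zero diagonal and $s>0$,
\begin{equation}\label{HW}
\mathbb P\big(|Y^\intercal AY|>C(\sqrt s\,\|A\|_2+s\|A\|_{\rm op})\big)\le2\mathrm e^{-s}.
\end{equation}

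\begin{proof}[Proof of Theorem \ref{upper}]
The coordinates of $\xi_1$ are orthonormal, so Bessel's inequality gives $\|T_j\|_2^2\le\sum_k\EE[\xi_{1j}^2\xi_{1k}^2]\le\beta d$. Since $\|T_j\|_1\le d\|T_j\|_2$, we get $\kappa(T)\le\sqrt\beta\,d^2$.

Let $|h|_2=1$, $s_i=\sqrt{i/n}$ and $S_i=n^{-1/2}\sum_{r\le n-1-i}\xi_r$. Lindeberg's replacement gives
\[
\Delta_n(h)=\sum_{i=0}^{n-1}\EE\big[h_{s_i}(S_i+\xi_n/\sqrt n)-h_{s_i}(S_i+Z/\sqrt n)\big].
\]
The term $i=0$ is at most $(\EE\|\xi_1\|_1^2+\EE\|Z\|_1^2)/(2n)\le d^2/n$ in absolute value. For $i\ge1$ we expand about $S_i$. The terms of order at most two cancel. By \eqref{third}, those of order three contribute at most
\[
\frac1{6n^{3/2}}\sum_{i=1}^{n-1}\frac{4\kappa(T)}{s_i}\le\frac{4\kappa(T)}{3\sqrt n}.
\]
After two integrations by parts, the fourth derivative of $h_s$ along $y$ is bounded by $s^{-2}\|y\|_1^2\|y\|_2^2\,\EE|Z_1^2-1|\le s^{-2}d\|y\|_2^4$. The remainders therefore contribute at most $\sum_{i=1}^{n-1}(\beta+3)d^3/(24ni)$. As $\beta\ge1$, the bound follows.
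\end{proof}

If $h$ has bounded derivatives of all orders, the same expansion and the central limit theorem give the classical limit
\begin{equation}\label{limit}
\lim_{n\to\infty}\sqrt n\,\Delta_n(h)=\tfrac16\Lambda_T(h).
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
In each part we construct a centred vector $\xi_1$ with identity covariance and a density. The set on which its moment generating function is finite will be open. We take the natural exponential family generated by its law, parametrised by the mean, with $\theta_0=0$. This family is regular, $I(\theta_0)=I_{d\times d}$, and the sample mean is almost surely the unique MLE \cite[Chapter 9]{bn}.

\medskip
\noindent\textbf{Part (i).} Let $u=d^{-1/2}(1,\ldots,1)^\intercal$. The component of $\xi_1$ along $u$ is a standardised gamma variable with shape $d^{-2}$. The orthogonal component is an independent standard normal vector. The gamma variable has third cumulant $2d$ and fourth cumulant $6d^2$, so $T=2d\,u^{\otimes3}$ and $\EE\xi_{1j}^4=9$. For $h(w)=-d\sin(u^\intercal w)$ we have $\Lambda_T(h)=2d^2\mathrm e^{-1/2}$. Now apply \eqref{limit}.

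\medskip
\noindent\textbf{Part (ii).} Let $m=4^r$ be maximal with $3m\le d$. Let $B$ be uniform on $\mathbb F_2^{2r}$ and put $\chi_j=(-1)^{j\cdot B}$ for $j\in\mathbb F_2^{2r}$. The standard bent function $\rho=(-1)^{B_1B_2+\cdots+B_{2r-1}B_{2r}}$ satisfies $\EE[\rho\chi_j]=\pm m^{-1/2}$ for all $j$. With independent fair signs $\varepsilon,\varepsilon'$, consider the $3m$ variables
\[
(\varepsilon\chi_j)_j,\qquad(\varepsilon'\chi_k)_k,\qquad(\varepsilon\varepsilon'\rho\chi_l)_l.
\]
They are centred, orthonormal and $\pm1$-valued. To obtain $\xi_1$, add an independent uniform variable on $[-1,1]$ to each, multiply by $\sqrt3/2$, and append $d-3m$ independent uniform variables on $[-\sqrt3,\sqrt3]$.

A third moment vanishes unless it has one index in each of the three blocks. Up to a constant factor, which does not affect \eqref{recover},
\[
P(y,y',y'')=\sum_{j,k,l}\EE[\rho\chi_{j+k+l}]\,y_jy_k'y_l'',\qquad\sigma=m.
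\]
By Parseval's identity, fixing one index of the coefficients gives an orthogonal matrix.

We verify \eqref{recover} with $F=P$, $L=\sqrt m$ and $t=\lfloor c_0m/\log m\rfloor$, where $c_0\le1$ is a small constant. For a multilinear polynomial $Q$ and $v\in\mathcal V$,
\[
Q(y\pm v)-Q(y)=\pm v^\intercal\nabla Q(y)+\tfrac12v^\intercal\nabla^2Q(y)v.
\]
The following bounds hold with probability $1-o(1)$, uniformly over walks. The second derivatives of $P$ are linear forms with at most $m$ coefficients, each of size $m^{-1/2}$. By sub-Gaussian tails and Azuma's inequality, all are at most $C\sqrt{\log m}$ throughout the walk started at $Y$. The first derivatives are at most $C\sqrt{m\log m}$ at $Y$, by \eqref{HW}. Stop the walk if the bound on the second derivatives fails. Azuma's inequality then shows that the first derivatives change by at most $C\sqrt t\log m+t/\sqrt m$, so they remain at most $C\sqrt{m\log m}$.

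Now stop the walk if either bound fails. The change in $P$ is then a martingale with variance at most $Ctm\log m\le Cc_0m^2$, plus a term $O(t\sqrt{\log m})=o(m)$. By Taylor's formula, a further shift with $\|z\|_1\le\sqrt m/\log m$ changes $P$ by $o(m)$. Chebyshev's inequality gives \eqref{recover} when $c_0$ is small and $m$ is large. Lemma \ref{game}, \eqref{bar} and \eqref{limit} complete the proof.
\end{proof}

\section{Normally distributed random vectors}

Let $X_1,\ldots,X_n$ be i.i.d.\ $\mathrm N_p(\mu,\Sigma)$ vectors with $\Sigma$ positive definite. For $n>p$, the MLE of $(\mu,\Sigma)$ is $\big(\bar X,\,n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\intercal\big)$. It has the form required in \cite{ag20}, with $q(\mu,\Sigma)=(\mu,\Sigma+\mu\mu^\intercal)$. We use the parameter
\[
\theta=\big(\mu,\ (\Sigma_{aa}/\sqrt2)_a,\ (\Sigma_{ab})_{a<b}\big),\qquad d=p(p+3)/2,
\]
so that the coordinates of $\Sigma$ are orthonormal for the inner product $\frac12\tr(AB)$. When $\mu$ is known, it is dropped from $\theta$.

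\begin{theorem}\label{normal}
(i) For all $n\ge2p^{3/2}$ and $h\in C_b^2(\RR^d)$,
\[
|\Delta_n(h)|\le\frac{Cp^{11/4}|h|_2}{\sqrt n}+\frac{p\,|h|_1}{\sqrt{2n}}.
\]

(ii) For every sufficiently large $p$ there is $h\in C_b^2(\RR^d)$ with $\|h\|\le p^{5/4}$, $|h|_1\le p^{1/4}$ and $|h|_2\le1$ such that, for all $n\ge p^4$,
\[
\Delta_n(h)\ge\frac{c\,p^{11/4}}{(\log p)^{3/2}\sqrt n}.
\]
Both parts also hold when $\mu$ is known, and the term with $|h|_1$ in (i) is then absent.
\end{theorem}

\begin{corollary}\label{threshold}
Suppose that $\mu$ is known, and let $\zeta_{n,p}=\sup\{|\Delta_n(h)|:h\in C_b^2,\ |h|_2\le1\}$. Let $p\to\infty$ and $n=n(p)\ge p$. If $n/p^{11/2}\to\infty$, then $\zeta_{n,p}\to0$. If $n(\log p)^3/p^{11/2}\to0$, then $\zeta_{n,p}\to\infty$.
\end{corollary}

\begin{remark}
1. For $p=1$, part (i) is Corollary 3.1 of \cite{ag20}, apart from the value of $C$.

2. Part (ii) limits every bound built from the three norms of \cite{ag20}. Suppose that, for a given large $p$ and every $h$,
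\[
\limsup_{n\to\infty}\sqrt n\,|\Delta_n(h)|\le a_0\|h\|+a_1|h|_1+a_2|h|_2
\]
with non-negative coefficients. Then
\[
\max\Big\{\frac{a_0}{p^{3/2}},\ \frac{a_1}{p^{5/2}},\ \frac{a_2}{p^{11/4}}\Big\}\ge\frac c{(\log p)^{3/2}}.
\]
For known $\mu$, each of these three powers gives a valid bound on its own. The first is the total variation bound of \cite{ouimet}. The second follows from the Wasserstein rate $p^{3/2}/\sqrt n$ in \eqref{wass} below; see \cite{nz,fk,go} for Wasserstein bounds for Wishart matrices. The third is part (i).

3. We do not know whether the logarithms in Theorems \ref{lower}(ii) and \ref{normal}(ii) can be removed.
\end{remark}

The lower bound needs two lemmas. In both, the coordinates are the edges of the complete tripartite graph with three classes of $N\ge3$ vertices, and
\begin{equation}\label{tri}
P(y)=\sum_{\text{triangles }abc}y_{ab}\,y_{bc}\,y_{ca},\qquad\sigma=N^{3/2}.
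\end{equation}
For a vertex $a$, the row $y_a\in\RR^{3N}$ has entries $y_{ab}$, with zeros at non-edges. For a walk $M$ and $R\ge1$, let $M_a^R$ be the row $M_a$, frozen once $\lfloor R\rfloor$ steps have moved an edge at $a$. For a symmetric matrix $B$ with entries in $[-1,1]$ and $y\in\RR^{3N}$, put
\[
Q(y,B)=y^\intercal By+\|By\|_\infty^2.
\]
This is convex in $B$, and
\begin{equation}\label{shift}
(y+z)^\intercal B(y+z)\le Q(y,B)+2\|z\|_1^2.
\end{equation}

\begin{lemma}\label{quad}
Let $M$ be a walk of $t$ steps. For each vertex $a$, let $B_a$ be a symmetric matrix with entries in $[-1,1]$ that depends only on $Y$. Then
\[
\EE\exp\bigg(\frac1{400R}\sum_aQ(M_a^R,B_a)\bigg)\le\exp\bigg(\frac{t\log(3N)}R\bigg).
\]
\end{lemma}

\begin{proof}
Condition on $Y$ and let $r=\log(3N)\ge2$. We use the smoothness of the $\ell_r$ norm (see \cite{dgvw}):
\[
\|x\pm x'\|_r^2\le\|x\|_r^2\pm\alpha+(r-1)\|x'\|_r^2,
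\]
where $\alpha$ is the derivative of $\|\cdot\|_r^2$ at $x$ along $x'$, so that $|\alpha|\le2\|x\|_r\|x'\|_r$.

At a given time, let $y_a$ be the current value of the stopped row, let $n_a\le R$ be the number of steps that have changed it, and put $\Phi_a=\|B_ay_a\|_r^2$. Consider
\[
J=\sum_a\big\{y_a^\intercal B_ay_a+(2-n_a/R)\Phi_a\big\}.
\]
A step with sign $\varepsilon$ changes at most four rows, each by $\varepsilon w_a$ with $w_a$ predictable and $\|w_a\|_1\le1$. We have $|w_a^\intercal B_ay_a|\le\sqrt{\Phi_a}$ and $\|B_aw_a\|_r\le\mathrm e$. Hence $J$ increases by at most
\[
\sum_{a\text{ changed}}\big\{\varepsilon\gamma_a+15r-\Phi_a/R\big\},
\]
where $\gamma_a$ is predictable and $|\gamma_a|\le(2+4\mathrm e)\sqrt{\Phi_a}\le13\sqrt{\Phi_a}$. Over the changed rows, $\frac12(\sum\gamma_a)^2\le338\sum\Phi_a$. Since $\cosh x\le\mathrm e^{x^2/2}$, the terms $-\Phi_a/R$ absorb the random part. Each step therefore multiplies $\EE\exp(J/(400R))$ by at most $\exp(r/R)$. Initially $J=0$, and at the end $J\ge\sum_aQ(M_a^R,B_a)$.
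\end{proof}

\begin{lemma}\label{triangles}
For all sufficiently large $N$, the polynomial \eqref{tri} satisfies the hypothesis of Lemma \ref{game} with $L=N^{1/4}$ and an integer $t$ such that $cN^{5/4}(\log N)^{-3/2}\le t\le N^{5/4}$.
\end{lemma}

We shall discard the triangles that the walk has disturbed most. The estimator does not know which these are, so we also show that discarding somewhat more does no harm. This device is the resilience argument of robust statistics \cite{scv}.

\begin{proof}
Let $\ell=\log N$ and, for a constant $c_0\le1$ chosen at the end, put
\[
m=\lfloor c_0L^3\ell^{-3/2}\rfloor,\qquad t=\lfloor mL^2/12\rfloor,\qquad\eta=\ell^{3/2}mL^3\le c_0\sigma.
\]
The constants $C$ below do not depend on $c_0$. ``With high probability'' means with probability $1-o(1)$ as $N\to\infty$, uniformly over walks of $t$ steps.

A \emph{pattern} is a triple $\pi=(H,K,S)$, where $K\subset H$ are sets of vertices and $S$ is a set of edges with both ends in $H$, such that
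\[
|H|\le m,\quad|S|\le m,\quad|K|\le m/L,\quad\text{each vertex outside $K$ meets at most $2L$ edges of $S$.}
\]
There are at most $\mathrm e^{Cm\ell}$ patterns. A pattern is \emph{small} if it obeys these four bounds halved. The componentwise union of two small patterns is a pattern. Let $\mathcal A_\pi$ be the set of triangles that have no vertex in $K$, no edge in $S$, and at least one vertex outside $H$. Let $P_\pi$ be the sum \eqref{tri} restricted to $\mathcal A_\pi$.

Fix a walk $M$. For $\|z\|_1\le t/L$, put $D=M+z$. Define the load $\lambda_e$ of an edge as $L|z_e|$ plus the number of steps that move $e$, and put $\lambda_a=\sum_{e\ni a}\lambda_e$. Then $\sum_a\lambda_a\le6t\le mL^2/2$. It follows that
\[
H^*=\{a:\lambda_a>L^2\},\qquad K^*=\{a:\lambda_a>L^3\},\qquad S^*=\{e:\lambda_e>L^2\}
\]
form a small pattern $\pi^*$. We claim that there is an absolute constant $C_1$ such that, with high probability,
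\begin{equation}\label{claim}
|P_\pi(Y+D)-P(Y)|\le C_1\eta\qquad\text{for all such $z$ and all patterns }\pi\supset\pi^*.
\end{equation}

Write $P_\pi(Y+D)=\Gamma_0+\Gamma_1+\Gamma_2+\Gamma_3$, where $\Gamma_i$ has degree $i$ in $D$. Apply Azuma's inequality to each coordinate of $M$, frozen after $\lfloor L^2\rfloor$ moves, and apply Markov's inequality to $\|M\|_2^2$, whose mean is at most $t$. Since $|z_e|\le L$ off $S^*$, we obtain, with high probability and for all $z$,
\begin{equation}\label{D}
\max_{e\notin S^*}|D_e|\le b_0:=CL\sqrt\ell,\qquad\sum_{e\notin S^*}D_e^2\le Ct\ell.
\end{equation}

\medskip
\noindent\textbf{Step 1: The term $\Gamma_0$.} For an edge $e=bc$, let $G_e=\sum_aY_{ab}Y_{ac}$, and let $G_e^H$ be the same sum over $a\in H$. By sub-Gaussian tails and \eqref{HW}, with high probability
\begin{equation}\label{Y}
\max_e|Y_e|\le C\sqrt\ell,\qquad\max_e|G_e|\le CL^2\sqrt\ell.
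\end{equation}
Let $I$ be a subset of one class. Let $B$ be a matrix indexed by the other two classes and independent of the variables $Y_e$ on the edges at $I$. The quadratic form below has $|I|$ identical blocks, so \eqref{HW} gives
\begin{equation}\label{block}
\mathbb P\Big(\Big|\sum_{a\in I}\sum_{b,c}B_{bc}Y_{ab}Y_{ac}\Big|>Cs\|B\|_2\Big)\le2\mathrm e^{-s},\qquad s\ge|I|.
\end{equation}
With union bounds, this has three consequences, each holding with high probability.

(a) For every $K$ with $|K|\le m/L$, the triangles meeting $K$ contribute at most $C\eta$ in absolute value to $P(Y)$. To see this, group them by the first class in which they meet $K$. For each group, apply \eqref{block} with $I$ the part of $K$ in that class, $B$ a submatrix of $(Y_{bc})$, and $s=C\ell m/L$. By \eqref{Y}, $\|B\|_2\le CL^4\sqrt\ell$.

(b) The triangles inside any set of at most $m$ vertices contribute at most $C\ell^{3/2}m^2\le C\eta$ in absolute value. Here $s=Cm\ell$ and $\|B\|_2\le Cm\sqrt\ell$.

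(c) For every $H$ with $|H|\le m$, the $m$ largest values of $|G_e^H|$ sum to at most $C\ell m^{3/2}$. Here $s=Cm\ell$, and $B$ runs over the matrices with at most $m$ non-zero entries, all equal to $\pm1$.

The triangles outside $\mathcal A_\pi$ fall into three disjoint groups. The first consists of those meeting $K$, and the second of those inside $H\setminus K$. The third consists of those formed by an edge of $S$ that avoids $K$ and a vertex outside $H$. Hence
\[
|\Gamma_0-P(Y)|\le C\eta+\sum_{e\in S}|Y_e|\,|G_e-G_e^H|\le C\eta.
\]

\medskip
\noindent\textbf{Step 2: The term $\Gamma_1$.} We have $\Gamma_1=\sum_eD_eG_e^\pi$, where $G_{bc}^\pi=\sum_{a:\,abc\in\mathcal A_\pi}Y_{ab}Y_{ac}$. This coefficient vanishes if $e$ lies in $S$ or meets $K$. Otherwise, if both ends of $e$ lie in $H$, it equals $G_e-G_e^H$. In the remaining case it is obtained from $G_e$ by deleting at most $m/L+4L\le5L^2$ terms. By \eqref{Y} and (c), we can write $G^\pi=G'+G''$, where both vectors depend only on $(Y,\pi)$, the vector $G''$ vanishes on $S$, and
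\[
\|G'\|_\infty\le C\ell L^2,\qquad\|G''\|_1\le C\ell m^{3/2}.
\]
Condition on $Y$. Azuma's inequality and a union bound show that, with high probability, $|M^\intercal G'|\le C\ell L^2\sqrt{tm\ell}$ for all patterns. Together with \eqref{D}, this gives
\[
|\Gamma_1|\le C\ell L^2\sqrt{tm\ell}+C\ell Lt+Cb_0\ell m^{3/2}\le C\eta.
\]

\medskip
\noindent\textbf{Step 3: The term $\Gamma_2$.} Let $B_a^\pi$ have entries $\mathbf 1_{abc\in\mathcal A_\pi}Y_{bc}/\|Y\|_\infty$. It vanishes for $a\in K$, and
\[
\Gamma_2=\tfrac12\|Y\|_\infty\sum_{a\notin K}D_a^\intercal B_a^\pi D_a.
\]
Apply Lemma \ref{quad} with $R=L^3$. By a union bound, with high probability $\sum_aQ(M_a^{R},\pm B_a^\pi)\le C\ell mL^3$ for all patterns and both signs.

If $\pi\supset\pi^*$ and $a\notin K$, then $M_a=M_a^R$ and $\|z_a\|_1\le L^2$. In particular, $\sum_{a\notin K}\|z_a\|_1^2\le2tL$. Now \eqref{shift} and \eqref{Y} give $|\Gamma_2|\le C\eta$.

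\medskip
\noindent\textbf{Step 4: The term $\Gamma_3$.} For a vector $\omega$ indexed by the edges, with entries in $[-1,1]$, let $B_a^{\pi,\omega}$ have entries
\[
\frac{\omega_{bc}}{|\{a,b,c\}\setminus H|}\quad\text{if }a\notin H\text{ and }abc\in\mathcal A_\pi,
\]
and zero otherwise. Every triangle of $\mathcal A_\pi$ has a vertex outside $H$. Hence, for $\pi\supset\pi^*$ and on the event \eqref{D},
\[
\Gamma_3=\frac{b_0}2\sum_{a\notin H}D_a^\intercal B_a^{\pi,\omega^*}D_a,\qquad\omega_e^*=\frac{D_e\mathbf 1_{e\notin S}}{b_0},\qquad\|\omega^*\|_2^2\le Cm.
\]

The vector $\omega^*$ depends on the walk, so we need a bound that is uniform in $\omega$. We obtain it by a PAC-Bayesian change of measure (see \cite{catoni}). Take $R=L^2$ and put
\[
\Xi(\pi,\omega)=\frac1{400R}\sum_aQ(M_a^R,B_a^{\pi,\omega}).
\]
Let $\rho_\omega$ be the law of independent signs with mean vector $\omega$, so that $\rho_0$ is uniform. By Lemma \ref{quad} and Markov's inequality, with high probability
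\[
\sum_\pi\int\mathrm e^{\Xi(\pi,\cdot)}\,d\rho_0\le\mathrm e^{Cm\ell}.
\]
The relative entropy of $\rho_\omega$ with respect to $\rho_0$ is at most $\|\omega\|_2^2$. Convexity of $\Xi(\pi,\cdot)$ and the Gibbs variational inequality now give, for all $\pi$ and $\omega$,
\[
\Xi(\pi,\omega)\le\int\Xi(\pi,\cdot)\,d\rho_\omega\le\|\omega\|_2^2+Cm\ell.
\]

If $\pi\supset\pi^*$ and $a\notin H$, then $M_a=M_a^R$ and $\|z_a\|_1\le L$. In particular, $\sum_{a\notin H}\|z_a\|_1^2\le2t$. Taking $\omega=\pm\omega^*$ and using \eqref{shift}, we get
\[
|\Gamma_3|\le Cb_0(L^2m\ell+t)\le C\eta.
\]
This proves \eqref{claim}.

\medskip
\noindent\textbf{Step 5: The estimator.} Call a small pattern $\pi$ \emph{stable at $y$} if $|P_{\pi'}(y)-P_\pi(y)|\le2C_1\eta$ for every pattern $\pi'\supset\pi$. Let $F(y)=P_\pi(y)$ for the first stable $\pi$ in a fixed order, and let $F(y)=0$ if there is none. This function does not depend on the walk.

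On the event \eqref{claim}, the pattern $\pi^*$ is stable at $y=Y+D$. Thus $F(y)=P_\pi(y)$ for some stable $\pi$, and
\[
|F(y)-P(Y)|\le|P_\pi(y)-P_{\pi\cup\pi^*}(y)|+|P_{\pi\cup\pi^*}(y)-P(Y)|\le3C_1\eta\le3C_1c_0\sigma.
\]
Choosing $c_0\le\delta/(3C_1)$ gives \eqref{recover}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
\textbf{Step 1: Reduction to a Wishart vector.} The information matrix is block diagonal. Its principal root acts on the mean by $\Sigma^{-1/2}$ and on symmetric matrices by $A\mapsto\Sigma^{-1/2}A\Sigma^{-1/2}$. We may therefore take $\mu=0$ and $\Sigma=I_{p\times p}$.

Let $E_j$ run through the matrices $\sqrt2\,\mathbf e_a\mathbf e_a^\intercal$ and $\mathbf e_a\mathbf e_b^\intercal+\mathbf e_b\mathbf e_a^\intercal$, $a<b$. Put $\nu=n$ if $\mu$ is known and $\nu=n-1$ otherwise. Define a random vector $V$ whose covariance coordinates are
\[
V_j=\frac1{2\sqrt\nu}\sum_{i=1}^\nu(X_i^\intercal E_jX_i-\tr E_j).
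\]
Its mean coordinates, if present, are independent standard normal variables, independent of the rest. Then $V$ is centred with identity covariance. If $\mu$ is known, $W=V$. Otherwise $W$ has the law of the vector obtained from $V$ by multiplying the covariance coordinates by $\sqrt{\nu/n}$ and subtracting $1/\sqrt{2n}$ from the $p$ diagonal ones.

Let $T_{jkl}=\tr(E_jE_kE_l)$ for covariance coordinates, and let $T_{jkl}=0$ if any index is a mean coordinate. Each $T_j$ has at most $2p$ non-zero entries, all at most $2\sqrt2$. Hence
\begin{equation}\label{sizes}
\|T_j\|_1\le Cp,\qquad\|T_j\|_2\le C\sqrt p,\qquad\kappa(T)\le Cp^{11/4}.
\end{equation}
Gaussian integration by parts in $X_1,\ldots,X_\nu$ gives a form of the Stein--Haff identity \cite{haff}: for $F\in C^1$ with bounded gradient,
\begin{equation}\label{haff}
\EE[V_jF(V)]=\EE\,\partial_jF(V)+\frac1{2\sqrt\nu}\,\EE\big[(T_jV)^\intercal\nabla F(V)\big].
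\end{equation}
Indeed, for covariance coordinates $j,k$, the coefficient of $\partial_kF$ is
\[
\frac1{2\nu}\sum_iX_i^\intercal E_jE_kX_i=\frac12\tr\Big(E_jE_k\Big(I_{p\times p}+\nu^{-1/2}\sum_lV_lE_l\Big)\Big).
\]

The identity \eqref{haff} exhibits a Stein kernel for $V$. The Euclidean Wasserstein distance to $Z$ is at most the root mean square Hilbert--Schmidt distance of such a kernel from the identity \cite[Proposition 3.1]{lnp}. Therefore
\begin{equation}\label{wass}
d_{\mathrm W}(V,Z)\le\frac{\|T\|_2}{2\sqrt\nu}\le\frac{Cp^{3/2}}{\sqrt\nu}.
\end{equation}

\medskip
\noindent\textbf{Step 2: The upper bound.} The function
\[
f(w)=\int_0^1\big\{h_{\sqrt{1-u^2}}(uw)-\EE h(Z)\big\}\frac{du}u
\]
solves the Stein equation $w^\intercal\nabla f-\nabla^\intercal\nabla f=h-\EE h(Z)$, and
\[
\partial_{jkl}f(w)=\int_0^1u^2\,(\partial_{jkl}h_{\sqrt{1-u^2}})(uw)\,du.
\]
Put $\psi=\sum_{j,k,l}T_{jkl}\partial_{jkl}f$. We have $\nabla\partial_{jk}h_s(w)=s^{-1}\EE[Z\,\partial_{jk}h(w+sZ)]$ and $\int_0^1u^2(1-u^2)^{-1/2}du=\pi/4$. Together with \eqref{third}, these give
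\[
\|\nabla\partial_{jk}f(w)\|_2\le|h|_2,\qquad\|\psi\|\le4\kappa(T)|h|_2,\qquad\EE\psi(Z)=\tfrac13\Lambda_T(h).
\]

Apply \eqref{haff} first to $\partial_jf$ and then to $\partial_{jk}f$. This yields
\[
\EE h(V)-\EE h(Z)=\frac{\EE\psi(V)}{2\sqrt\nu}+\frac1{4\nu}\sum_{j,k,l}T_{jkl}\,\EE\big[(T_lV)^\intercal\nabla\partial_{jk}f(V)\big].
\]
Since $\EE\|T_lV\|_2\le\|T_l\|_2$, we conclude from \eqref{sizes} that
\begin{equation}\label{expand}
\Big|\EE h(V)-\EE h(Z)-\frac{\EE\psi(V)}{2\sqrt\nu}\Big|\le\frac{|h|_2}{4\nu}\sum_l\|T_l\|_1\|T_l\|_2\le\frac{Cp^{7/2}|h|_2}\nu.
\end{equation}
For $\nu\ge p^{3/2}$, it follows that $|\EE h(V)-\EE h(Z)|\le Cp^{11/4}|h|_2/\sqrt\nu$. This is (i) for known $\mu$.

For unknown $\mu$, apply this bound to the function $\tilde h$ obtained by composing $h$ with multiplication of the covariance coordinates by $\sqrt{\nu/n}$. We have $|\tilde h|_2\le|h|_2$ and
\[
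|\EE h(W)-\EE\tilde h(V)|\le\frac{p|h|_1}{\sqrt{2n}},\qquad|\EE\tilde h(Z)-\EE h(Z)|\le\frac{d|h|_2}{2n},
\]
the latter by the heat equation. Part (i) follows.

\medskip
\noindent\textbf{Step 3: The lower bound.} Choose three disjoint subsets of $\{1,\ldots,p\}$ of size $N=\lfloor p/3\rfloor$. On the coordinates $ab$ joining two different subsets, $T$ is the array of the triangle polynomial \eqref{tri}. Lemmas \ref{game} and \ref{triangles} provide a function $h^0$ of these coordinates, which we regard as a function on $\RR^d$. Let $h=\overline{h^0}$. It satisfies the norm bounds in (ii) and, by \eqref{bar},
\[
\Lambda_T(h)\ge ctN^{3/2}\ge cp^{11/4}(\log p)^{-3/2}.
\]

We have $h(w)=(h^0_{1/2})_{1/2}(w/\sqrt2)$. By \eqref{third}, $\sum T_{jkl}\partial_{jkl}h$ is thus a Gaussian average, with fixed variance, of a function bounded by $C\kappa(T)$. Its Euclidean Lipschitz constant is therefore at most $C\kappa(T)$, and so is that of $\psi$. Combining \eqref{sizes}, \eqref{wass} and \eqref{expand} gives
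\[
\EE h(V)-\EE h(Z)\ge\frac{\Lambda_T(h)}{6\sqrt\nu}-\frac{Cp^{17/4}}\nu.
\]
Also $|\EE h(W)-\EE h(V)|\le|h|_1(p/\sqrt{2n}+d/n)$. For $n\ge p^4$, both error terms are at most $Cp^{9/4}/\sqrt n$. They are negligible when $p$ is large, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
For $n\ge p^4$, both assertions follow from Theorem \ref{normal}. For an integer $r\ge1$, the vector $W$ for sample size $rn$ is the sum of $r$ independent copies of the vector for sample size $n$, divided by $\sqrt r$. Replacing these copies one at a time by normal vectors gives $\zeta_{rn,p}\le\zeta_{n,p}$. If $n<p^4$, choose $r$ with $p^4\le rn\le2p^4$. Then $\zeta_{n,p}\ge cp^{3/4}(\log p)^{-3/2}\to\infty$.
\end{proof}

\end{document}
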